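# Polynomial Separation over All Two-Node Aggregations of the Network Restoration Problem – with Some Extensions and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network restoration problem, we buy integer amounts of spare capacity so that the traffic of any one failed edge can be rerouted between its end points. Magnanti and Wang used Q-subset inequalities to describe the convex hull of solutions on two nodes, and every cut of a larger network yields such a two-node problem. This paper shows that the intersection of these convex hulls, taken over all cuts, has a deterministic polynomial time separation algorithm. The result holds for a single facility type, any network, and any nonnegative integer demands. It extends to networks with existing spare capacity if the facility size divides the existing capacities or is a fixed prime power. Separation becomes NP-hard if the variables have upper bounds, if the existing capacities and the facility size are both arbitrary, or if we aggregate to three nodes.

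## 1. Introduction

When a fiber is cut, a carrier that uses line restoration sends the interrupted traffic around the break on capacity installed in advance. Planners determine this capacity by integer programming, and they tighten their models with inequalities derived from cuts of the network. Such inequalities help only if we can find the violated ones, and a network has exponentially many cuts.

The polyhedral structure of one cut is well understood. Balakrishnan, Magnanti, Sokol and Wang [2] show that the restoration problem is strongly NP-complete and develop valid inequalities for it. Magnanti and Wang [13] introduce the Q-subset inequalities and prove that, with the constraints of the model, they give the convex hull for two nodes joined by parallel edges. Bienstock and Muratore [3] obtain related results independently. The choice of the cut is a separate matter. In capacitated network design it is usually left to heuristics (see Raack et al. [15]).

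We ask whether one can optimize over the two-node convex hulls of *all* cuts at once. To our knowledge, no exact polynomial method has been given, even for the subfamily of cardinality-k cutset inequalities.

The closest earlier method is that of Carr et al. [4] and Chakrabarty et al. [5], who find violated knapsack cover inequalities by listing all cuts within a constant factor of a global minimum cut. This approach needs nearly uniform connectivity requirements. In restoration, demands can differ by any factor or be zero, and exponentially many cuts can be nearly tight.

We answer the question affirmatively. On a network with $n$ nodes and $m$ edges, given a point of the linear relaxation, we find a most violated Q-subset inequality with $O(mn^5)$ minimum cut computations. The key observation is that in a violated inequality, every edge of $Q$ but one has a demand exceeding half the capacity of the whole cut. The end points of these edges are therefore highly connected, and cuts of small capacity can cross them in only polynomially many ways. For this count we use an oriented form of a theorem of Fung and Harvey [7], which Hariharan and Panigrahi found independently.

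Section 2 states the model, and Section 3 examines the violated inequalities of one cut. Section 4 presents the algorithm. Section 5 admits existing spare capacity and larger facilities, which requires an additional convexity argument. Section 6 proves the three hardness results, and Section 7 concludes.

## 2. Problem Description

### 2.1. Problem assumptions

Through Section 4 we use the setting of [13]:

(1) The network $G=(N,E)$ is undirected and loopless, and may have parallel edges.

(2) Each edge $e$ has an integer demand $d_e\ge 0$, encoded in binary.

(3) Edges fail singly. The demand of a failed edge is rerouted between its end points on any number of paths.

(4) Each facility provides one unit of capacity, and an edge can hold any number of facilities.

(5) There is no spare capacity at the outset.

### 2.2. Integer programming model

A *cutset* is the set $\delta(S)$ of edges with exactly one end in a node set $S$. For a vector $y$ and an edge set $F$, we write $y(F)=\sum_{e\in F}y_e$. The problem is to minimize a linear cost over integer vectors $y\ge0$ that satisfy the *cutset capacity inequalities*

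$$y(K\setminus e)\ge d_e\quad\text{for all cutsets }K\text{ and all }e\in K. \tag{2.1}$$

Let $Q\subseteq K$ have $q\ge2$ edges, and define integers $t$ and $r$ by $d(Q)=(q-1)t+r$ and $1\le r\le q-1$. The *Q-subset inequality* of [13] is

$$r\,y(K)+y(K\setminus Q)\ge r(t+1). \tag{2.2}$$

Its *violation* is the righthand side minus the lefthand side. The choice $Q=K$ gives the cardinality-k cutset inequality.

Let $P_K$ be the set of vectors whose restriction to $K$ is a convex combination of nonnegative integer solutions of the inequalities (2.1) for $K$. We call the intersection of all the sets $P_K$ the *two-node closure*. By Theorem 5.2 of [13], it is described by nonnegativity, (2.1) and (2.2).

**Example 2.1.** Join nodes 1 and 2 by two parallel edges, and likewise nodes 3 and 4. Give these four edges demand 1 and $y_e=2/5$. Add edges $\{2,3\}$ and $\{1,4\}$ with demand 0 and $y_e=3/5$. This point satisfies (2.1). The cutset $K=\delta(\{1,4\})$ has capacity $8/5$ and violates the Q-subset inequality $y(K)\ge2$. However, the cutset around each node has capacity $7/5$, so $K$ is not a minimum cut between any two nodes.

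## 3. Properties of Violated Inequalities

In this section we fix a cutset $K$ and a vector $y\ge0$ that satisfies (2.1) for $K$, that is, $y_e\le y(K)-d_e$ for all $e\in K$. For later use, we allow integer demands of either sign.

For any integer $t$ and any set $Q\subseteq K$ of $q$ edges, put

$$\theta=y(K)-t,\qquad r=t-\sum_{e\in Q}(t-d_e)=d(Q)-(q-1)t.$$

Adding the inequalities $y_e\le t-d_e+\theta$ over $Q$ gives

$$y(K\setminus Q)\ge r-(q-1)\theta. \tag{3.1}$$

When $1\le r\le q-1$, a violation of (2.2) means that

$$y(K\setminus Q)<r(1-\theta). \tag{3.2}$$

**Lemma 3.1.** *If $y$ violates the inequality (2.2) with parameters $Q$, $t$ and $r$, then*

*(i) $t\ge1$ and $t<y(K)<t+1$;*

*(ii) all edges $e\in Q$, with at most one exception, satisfy $2d_e\ge t+1$; and*

*(iii) $\sum_{e\in Q}(d_e+y_e-t)>0$.*

**Proof.** Inequality (3.2) gives $\theta<1$. With (3.1), it gives $(q-1-r)\theta>0$, so $\theta>0$.

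Since $d_e\le y(K)<t+1$, the integers $t-d_e$ are nonnegative. Their sum over $Q$ is $t-r<t$. Hence $t\ge1$, and at most one of them is as large as $t/2$. This proves (i) and (ii).

The sum in (iii) equals $\theta+r-y(K\setminus Q)$, which is positive by (3.2). ■

Part (i) also shows that no integer solution violates (2.2). The next lemma restates the convex hull theorem of [13] as a linear time test, similar to the test of Atamtürk and Rajan [1] for residual capacity inequalities. We include a proof because Sections 5 and 6 need variants of it.

**Lemma 3.2.** *Let $t=\lfloor y(K)\rfloor$, $\alpha=t+1-y(K)$ and $w_e=t-d_e$. Then $y\in P_K$ if and only if*

$$\sum_{e\in K}\min\{y_e,\alpha w_e\}\ge\alpha t. \tag{3.3}$$

*If (3.3) fails, then $Q=\{e\in K:y_e>\alpha w_e\}$ defines a most violated Q-subset inequality of $K$.*

**Proof.** Let $\theta=1-\alpha$ and $w'_e=t+1-d_e$. Then

$$0\le w_e\le w'_e\quad\text{and}\quad y_e\le\alpha w_e+\theta w'_e. \tag{3.4}$$

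The points of the linear relaxation for $K$ with totals $t$ and $t+1$ form the integral polytopes

$$X=\{z:z(K)=t,\ 0\le z\le w\},\qquad X'=\{z:z(K)=t+1,\ 0\le z\le w'\}.$$

If $\theta=0$, then $y\in X$ and (3.3) holds. Assume that $\theta>0$.

If $y\in P_K$, then $y$ lies on a segment of the relaxation that joins a point of total at most $t$ to a point of total at least $t+1$. This segment meets $X$ and $X'$. Therefore $y\in P_K$ if and only if $y\in\alpha X+\theta X'$. Equivalently, some vector $a$ satisfies $a(K)=\alpha t$ and

$$\ell_e:=\max\{0,y_e-\theta w'_e\}\le a_e\le\min\{y_e,\alpha w_e\}\quad\text{for all }e\in K.$$

These intervals are nonempty by (3.4). Let $R=\{e:\ell_e>0\}$. If $w'(R)\ge t+1$, then $\ell(K)\le y(K)-\theta(t+1)=\alpha t$. Otherwise $\ell(K)\le\alpha w(R)\le\alpha t$. In both cases, $a$ exists if and only if the upper limits sum to at least $\alpha t$, which is (3.3).

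Suppose (3.3) fails. For the stated set $Q$, this failure is precisely (3.2). Hence $r\ge1$, and comparison with (3.1) gives $r<q-1$. So $Q$ defines a violated inequality (2.2).

By Lemma 3.1(i), every violated inequality of $K$ has this same value of $t$. The violation for a set $Q'$ is then $\alpha t-\alpha w(Q')-y(K\setminus Q')$, which $Q$ maximizes. ■

## 4. Separation over All Cutsets

### 4.1. The main result

**Theorem 4.1.** *Given a rational vector $y$, a deterministic polynomial time algorithm, using $O(mn^5)$ minimum cut computations, either*

*(i) finds a violated nonnegativity or cutset capacity inequality;*

*(ii) finds a Q-subset inequality of maximum positive violation over all $K$ and $Q$; or*

*(iii) correctly reports that $y$ lies in the two-node closure.*

We need two lemmas first. Let $x\ge0$ be a rational vector of edge weights, $L>0$ a rational number, and $g$ a positive integer. Let $H\subseteq E$, and suppose that

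$$x(K)\ge L\quad\text{for every cutset }K\text{ that contains an edge of }H. \tag{4.1}$$

We call a node set $S$ *light* if $x(\delta(S))\le gL/2$. The *trace* of $S$ is the set $\delta(S)\cap H$, with each edge directed out of $S$.

Theorem 1.6 of [7] bounds the number of undirected sets $\delta(S)\cap H$. We need the directions, since they allow us to complete a trace to a cheapest cutset by one minimum cut computation. The proof below is the contraction and splitting argument of [7], with the directions retained.

**Lemma 4.2.** *Under (4.1), the light sets have at most $(2n)^g$ distinct traces.*

**Proof.** Let $f(n)=2^n$ for $n\le g$, and $f(n)=2^g\binom ng$ for $n\ge g$. We prove the bound $f(n)$ by induction on $n$. We regard $x$ as a weight on pairs of nodes, and $H$ as a list of labeled pairs that is unaffected by changes in the weights. The case $n\le g$ is trivial, so let $n>g$.

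*Case 1. Some node $v$ meets no member of $H$.* Scale $x$ and $L$ so that the weights are even integers, and view the weights as edge multiplicities. We use Mader's splitting theorem [12] in the following form. In a multigraph with even degrees, the edges at $v$ can be paired so that replacing each pair $uv,vw$ by $uw$ preserves the edge connectivity between every two nodes other than $v$.

Perform this replacement and delete $v$. Condition (4.1) still holds. A new edge $uw$ leaves $S\setminus\{v\}$ only if $uv$ or $vw$ left $S$. So if $S$ was light, then $S\setminus\{v\}$ is light and has the same trace. There are at most $f(n-1)\le f(n)$ traces.

*Case 2. Every node meets a member of $H$.* By (4.1), the total weight is at least $nL/2$. Suppose there are $T$ traces, and fix one light set for each. Choose a pair of nodes with probability proportional to its weight, merge the two nodes, and discard the members of $H$ that become loops. Condition (4.1) still holds.

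Each fixed set separates the chosen pair with probability at most $g/n$. The sets that do not separate it become light sets of the smaller network, with the same labeled traces. Taking expectations gives $(1-g/n)T\le f(n-1)$, and so

$$T\le\frac n{n-g}\,2^g\binom{n-1}g=f(n).\qquad■$$

**Lemma 4.3.** *Under (4.1), we can list the traces of the light sets with at most $3m(2n)^g$ minimum cut computations.*

**Proof.** We branch and prune, in the manner of Vazirani and Yannakakis [16]. Let $H_i$ consist of the first $i$ edges of $H$. Suppose we have listed the traces of the light sets with respect to $H_{i-1}$. Each has three possible extensions to $H_i$: the new edge is absent, or it has one of two directions.

To test an extension, contract the edges of $H_i$ that are absent from it. Merge all its tails into a source and all its heads into a sink. The extension is the trace of a light set if and only if the source and sink are distinct and some cut between them has weight at most $gL/2$. The empty trace needs no test, since $S=\emptyset$ attains it.

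By Lemma 4.2 applied to $H_i$, each list has at most $(2n)^g$ members. ■

### 4.2. The algorithm

A *completion* of a set $A$ of directed edges is a cutset $\delta(S)$ such that $S$ contains all the tails of $A$ and none of its heads.

**Algorithm SEP: for Separating a Point from the Two-Node Closure**

1. Check that $y\ge0$. For each edge $e$, compute the minimum $\lambda_e$ of $y(K)$ over the cutsets containing $e$, and check that $\lambda_e\ge d_e+y_e$. If a check fails, return the corresponding inequality.

2. For each distinct positive value $t=\lfloor\lambda_e\rfloor$, let $H=\{f\in E:2d_f\ge t+1\}$. List the traces of the sets $S$ with $y(\delta(S))\le t+1$.

3. Consider each nonempty set $A$ that consists of a listed trace and at most one more directed edge. If $A$ has a completion, find a completion $K$ that minimizes $y(K)$, and apply the test of Lemma 3.2 to it.

4. Return the most violated inequality found. If there is none, report that $y$ lies in the closure.

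**Proof of Theorem 4.1.** Step 1 decides whether $y$ lies in the linear relaxation. Suppose it does. In Step 2, every cutset that contains an edge $f\in H$ has capacity at least $d_f\ge(t+1)/2$. Thus Lemmas 4.2 and 4.3 apply with $x=y$, $L=(t+1)/2$ and $g=4$. The numbers $\lambda_e$ take at most $n-1$ distinct values (Gomory and Hu [9]). This gives the stated number of minimum cut computations.

Now let $K^*=\delta(S^*)$ and $Q$ define a most violated inequality (2.2), with parameters $t$ and $r$. By parts (i) and (iii) of Lemma 3.1, some edge $e\in Q$ satisfies

$$t<d_e+y_e\le\lambda_e\le y(K^*)<t+1.$$

So Step 2 considers this value of $t$ and lists the trace of $S^*$. By part (ii), at most one edge of $Q$ lies outside $H$. Step 3 therefore considers a set $A$ that contains all the edges of $Q$ and has $K^*$ as a completion. It finds a cutset $K\supseteq Q$ with $y(K)\le y(K^*)$.

The parameters $t$ and $r$ depend only on $Q$, and the lefthand side of (2.2) equals $(r+1)y(K)-y(Q)$. Hence the inequality for $K$ and $Q$ is violated by at least as much as the one for $K^*$ and $Q$. By Lemma 3.2, the test on $K$ returns an inequality of maximum violation.

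If no inequality (2.2) is violated, Lemma 3.2 shows that $y$ lies in every $P_K$. ■

**Example 2.1 continued.** Only $t=1$ arises, and $H$ consists of the four edges with positive demand. The trace with directions $1\to2$ and $4\to3$ yields the violated cutset. The same edges with directions $1\to2$ and $3\to4$ yield a cutset of capacity $14/5$. The test (3.3) shows that $\delta(\{1,4\})$ is the only violated cutset, so examining minimum cuts between pairs of nodes would find nothing.

**Corollary 4.4.** *We can optimize any linear function over the two-node closure in polynomial time.*

**Proof.** The defining inequalities have polynomial encoding length. For such polyhedra, polynomial separation implies polynomial optimization (Grötschel, Lovász and Schrijver [10]). ■

**Corollary 4.5.** *A point of the linear relaxation violates only $O(mn^5)$ cardinality-k cutset inequalities, and we can list them all in polynomial time.*

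**Proof.** When $Q=K^*$, the set $A$ in the proof of Theorem 4.1 consists of exactly the edges of $K^*$. So it suffices to check the edge sets considered in Step 3. An edge set is a cutset if and only if contracting all other edges leaves a bipartite graph. ■

## 5. Existing Spare Capacity and Larger Facilities

Magnanti and Wang close their paper with a model in which each facility has an integer capacity $C\ge1$ and each edge has an existing integer spare capacity $\beta_e\ge0$. Its constraints are $Cy(K\setminus e)+\beta(K\setminus e)\ge d_e$. For integer $y$, they are equivalent to

$$y(K\setminus e)\ge d_e(K):=\left\lceil\frac{d_e-\beta(K\setminus e)}C\right\rceil. \tag{5.1}$$

We define $P_K$ and the two-node closure using the demands $d_e(K)$. This closure implies every inequality that is valid for a two-node aggregation, including the modified Q-subset inequalities of [13].

**Theorem 5.1.** *We can separate and optimize over this closure in deterministic polynomial time if either*

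*(a) $C$ divides every $\beta_e$, where $C$ may be part of the input; or*

*(b) $C$ is a fixed prime power and $\beta$ is arbitrary.*

The new difficulty is that the coefficients of (2.2) now depend on the whole cutset. A completion with less capacity need not give a more violated inequality.

For $\rho\in\{0,\dots,C-1\}$, define the nonnegative integers

$$d^\rho_e=\left\lceil\frac{d_e+\beta_e-\rho}C\right\rceil,\qquad b_\rho(K)=\left\lceil\frac{\beta(K)-\rho}C\right\rceil.$$

Since the ceiling function is subadditive,

$$d_e(K)\ge d_e^\rho-b_\rho(K),\quad\text{with equality if }\beta(K)\equiv\rho\pmod C. \tag{5.2}$$

Given $\rho$, rational $y\ge0$ and $\gamma\ge0$, and a set $A$ of directed edges, the *rounded cut problem* is to minimize $y(K)+\gamma b_\rho(K)$ over the completions $K$ of $A$.

**Lemma 5.2.** *The rounded cut problem is polynomially solvable if $C=1$ or $C$ is a fixed prime power.*

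**Proof.** For $C=1$, it is a minimum cut problem with weights $y+\gamma\beta$. Otherwise we use Theorem 1.1 of Nägele, Sudakov and Zenklusen [14]. It states that for a fixed prime power $C$, one can minimize a submodular function in polynomial time over those members of a lattice family whose cardinality has a prescribed residue modulo $C$. An integer weighted congruence reduces to this form: we replace each element by between 1 and $C$ copies that must be chosen together.

Consider the lattice of sets $S\cup F\subseteq N\cup E$ in which $S$ contains all tails and no heads of $A$, and every edge of $F$ has both ends in $S$. The modular function

$$B(S,F)=\sum_{v\in S}\beta(\delta(\{v\}))-2\beta(F)$$

is at least $\beta(\delta(S))$, with equality when $F$ contains all edges inside $S$.

For each $j=0,\dots,C-1$, minimize the submodular function $y(\delta(S))+\gamma(B+j-\rho)/C$ subject to $B+j\equiv\rho\pmod C$. For fixed $S$, the least feasible value of $(B+j-\rho)/C$ over all $F$ and $j$ is $b_\rho(\delta(S))$. So the best of these $C$ solutions solves the problem. ■

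**Proof of Theorem 5.1.** Case (a) reduces to $C=1$ when we replace $\beta_e$ by $\beta_e/C$ and $d_e$ by $\lceil d_e/C\rceil$. By Lemma 5.2 and [10], it now suffices to reduce separation, for each fixed $C$, to polynomially many rounded cut problems. We may assume that $y\ge0$.

*Step 1. Checking (5.1).* By (5.2), the system (5.1) is equivalent to

$$y(K)+b_\rho(K)\ge d^\rho_e+y_e\quad\text{for all }\rho,\ K\text{ and }e\in K. \tag{5.3}$$

We check this system by solving $Cm$ rounded cut problems with $\gamma=1$. A cutset that violates it also violates (5.1). Assume from now on that (5.3) holds.

*Step 2. Enumerating the parameters.* Suppose that $y\notin P_{K^*}$. Let $\rho$ be the residue of $\beta(K^*)$ modulo $C$, and let $b^*=b_\rho(K^*)$. The demands on $K^*$ are $d^\rho_e-b^*$. Let $Q$ be the set given by Lemma 3.2, with parameters $t^*$ and $r^*$. Put

$$t=t^*+b^*,\qquad w_e=t-d^\rho_e,\qquad\sigma=y(Q)-w(Q).$$

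On $K^*$, these numbers $w_e$ are the same as those of Lemma 3.2. Lemma 3.1(iii) says that $\sigma>0$. Hence some edge $f\in Q$ satisfies

$$t<d_f^\rho+y_f\le y(K^*)+b^*<t+1. \tag{5.4}$$

Thus $t=d^\rho_f+\lfloor y_f\rfloor$, which leaves at most $m$ choices of $t$ for each $\rho$.

Let $h=\lceil(t+1)/2\rceil\ge1$ and $H=\{e:d^\rho_e\ge h\}$. By Lemma 3.1(ii), and since $b^*\ge0$, at most one edge of $Q$ lies outside $H$. Use the weights $x=Cy+\beta$. Every cutset $K$ that contains an edge $e\in H$ satisfies

$$x(K)\ge d_e+\beta_e\ge L:=C(h-1)+\rho+1.$$

On the other hand,

$$x(K^*)=C\,(y(K^*)+b^*)+\rho<2Ch+\rho\le2CL.$$

We apply Lemma 4.3 with $g=4C$ and add at most one directed edge to each trace. One of the resulting sets $A$ contains $Q$ and has $K^*$ as a completion.

By its definition in Lemma 3.2, $Q$ is an initial segment of the edges of $A$ with $y_e>0$, sorted by increasing $w_e/y_e$. Also $1\le r^*\le m$. So we can list polynomially many tuples that include the correct $(\rho,t,A,Q,r^*)$.

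*Step 3. Completing the cutset.* Consider the correct tuple. For a completion $K$ of $A$, define

$$r(K)=t-w(Q)-b_\rho(K),\qquad\theta(K)=y(K)+b_\rho(K)-t.$$

Then $r(K^*)=r^*$ and $\theta(K)=\sigma+y(K\setminus Q)-r(K)$. Substituting this identity shows that, whenever $r=r(K)\ge0$,

$$y(K\setminus Q)<r\,(1-\theta(K))\iff y(K\setminus Q)<\varphi(r):=r-\sigma+\frac\sigma{r+1}. \tag{5.5}$$

These inequalities hold for $K^*$. In particular $\varphi(r^*)>0$, which means that $\sigma<r^*+1$. Since $\sigma>0$, the function $\varphi$ is convex on $[0,\infty)$. Its tangent line $\tau$ at $r^*$ has slope

$$\gamma=1-\frac{\sigma}{(r^*+1)^2}>0.$$

Let $K$ solve the rounded cut problem for $A$, $\rho$ and $\gamma$. Its objective differs from $y(K\setminus Q)-\tau(r(K))$ by a constant. Comparison with $K^*$ therefore gives

$$0\le y(K\setminus Q)<\tau(r(K)).$$

Since $\tau$ is increasing and $\tau(0)\le\varphi(0)=0$, we have $r(K)>0$. Convexity now gives $\tau(r(K))\le\varphi(r(K))$, so $K$ satisfies the inequalities in (5.5). It follows that $\theta(K)<1$. Also, (5.3) and (5.4), applied to the edge $f\in K$, give $\theta(K)>0$.

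Consequently $t':=\lfloor y(K)\rfloor=t-b_\rho(K)$, and in the test for $K$ we have $\alpha=1-\theta(K)$. By (5.2), $t'-d_e(K)\le w_e$. So the lefthand side of (3.3) is at most

$$\alpha w(Q)+y(K\setminus Q)<\alpha\,(w(Q)+r(K))=\alpha t'.$$

The test fails, and Lemma 3.2 supplies a violated inequality.

The algorithm thus solves one rounded cut problem for each listed tuple with $\gamma>0$, and tests the resulting cutset. It finds a violated inequality exactly when $y$ lies outside the closure. ■

**Remark 1.** An integer lower bound on $y_e$ amounts to additional existing capacity that is a multiple of $C$. Theorem 5.1 therefore also applies when the two-node hulls incorporate lower bounds.

## 6. Limits of Polynomial Separation

We consider three further changes to the closure. In the first, the two-node hulls incorporate integer upper bounds $y_e\le u_e$. In the second, $C$ and $\beta$ are unrestricted. The third is the *three-node closure*. It requires, for every partition of $N$ into at most three sets, that the restriction of $y$ to the crossing edges lie in the convex hull of integer solutions for the aggregated network.

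**Theorem 6.1.** *It is NP-hard to decide whether a given point of the linear relaxation lies outside*

*(a) the two-node closure with upper bounds, even if $C=1$, $\beta=0$ and all finite bounds equal 1;*

*(b) the two-node closure when $C$ and $\beta$ are arbitrary integers encoded in binary; or*

*(c) the three-node closure, even if $C=1$, $\beta=0$ and all demands are 0 or 1.*

Parts (b) and (c) use familiar types of reduction. In particular, Grötschel, Monma and Stoer [11] prove a result analogous to (c) for partition inequalities.

**Proof.** In each construction, all unspecified demands are zero.

(a) The test (3.3) remains exact if we set $w_e=\min\{u_e,t-d_e\}$ and $w'_e=\min\{u_e,t+1-d_e\}$. Indeed, (3.4) still holds, and the proof of the equivalence is unchanged.

We reduce from minimum bisection [8]. Given a graph with $2p\ge8$ nodes and $M$ edges, and an integer $1\le B\le M$, we ask whether some set of $p$ nodes has fewer than $B$ edges leaving it. Put

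$$\kappa=\frac1{2p^2},\qquad\eta=\frac1{4p^3M},\qquad\mu=\frac12+\frac1p+\eta B<1.$$

The original edges are unbounded and have $y_e=\eta$. Add two nodes $s$ and $s'$ and the following edges:

- from each original node to $s$, two edges with bound 1 and $y_e=1-\mu/2$;
- from each original node to $s'$, one edge with bound 1 and $y_e=1$, and one unbounded edge with $y_e=1-\mu+\kappa$;
- from $s$ to $s'$, $4p$ unbounded edges with demand $t=4p-1$, which share the total value $2p\mu-1/2$ equally.

A cutset that does not separate $s$ from $s'$ has no demand, so its hull imposes only the bounds. Let $K$ separate them, with $j$ original nodes on the side of $s$ and $c$ original edges crossing. Then

$$y(K)=t+\theta,\qquad\theta=\tfrac12+\kappa j+\eta c\in[\tfrac12,\tfrac45).$$

Each edge with positive demand has $y_e\le1/2$, so (2.1) holds.

In (3.3) we have $\alpha=1-\theta\le1/2$ and $\alpha t>1$. The edges with positive demand contribute nothing. The $4p-j$ bounded edges of $K$ contribute $\alpha$ each, and every other edge contributes $y_e$. So the lefthand side minus the righthand side is

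$$\alpha(1-j)+j(1-\mu+\kappa)+\eta c=\frac12+j(\theta-\mu)=\frac{(j-p)^2}{2p^2}+j\eta(c-B).$$

Since $j\eta B\le1/(2p^2)$, this quantity is negative if and only if $j=p$ and $c<B$.

(b) We reduce from subset sum, with positive integers $a_1,\dots,a_p$ of total $W$ and a target $1\le B\le W$. Let $C=W+1$. Join $s$ and $s'$ by an edge $e_0$ with demand $W-B+1$ and $y=\beta=0$. Also join them by $p$ internally disjoint paths of two edges. On path $i$, the first edge has $y=a_i/(B+1)$ and $\beta=0$, and the second has $y=0$ and $\beta=a_i$.

Only cutsets $K$ that contain $e_0$ matter. Such a cutset contains the first edges of some set $I$ of paths and the second edges of the others. We have $Cy(K)+\beta(K)\ge W$, so $y$ lies in the linear relaxation.

The hull $P_K$ is given by nonnegativity and $y(K\setminus e_0)\ge d_{e_0}(K)$. Here $d_{e_0}(K)$ equals 1 if $a(I)\ge B$, and 0 otherwise. Since $y(K\setminus e_0)=a(I)/(B+1)$, the inequality is violated exactly when $a(I)=B$.

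(c) We reduce from the three-terminal cut problem [6]. It asks whether deleting fewer than $B$ edges of a graph can separate three given nodes $s_1,s_2,s_3$ from one another. Give the original edges $y_e=1/(2B)$. Add a triangle on the terminals with $y_e=1/2$. Add two further edges, $s_1s_2$ and $s_2s_3$, with demand 1 and $y_e=0$. The triangle ensures (2.1).

Consider a partition into at most three sets. Note that its hull is closed under increasing any coordinate. If all the terminals share a part, the zero vector is feasible. If exactly two share a part, then one unit on either crossing triangle edge is feasible, and $y$ dominates the average of these two solutions.

Suppose the terminals lie in distinct parts and $c$ original edges cross. The crossing edges have total value $3/2+c/(2B)$. An integer solution that vanishes on the two edges with positive demand needs at least two units. So $y$ is outside the hull if $c<B$.

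Now let $c\ge B$, and let $Y_{ij}\ge1/2$ be the total value between parts $i$ and $j$. The numbers $\min\{Y_{ij},1\}$ sum to at least 2, so we can choose $0\le Y'_{ij}\le\min\{Y_{ij},1\}$ with sum 2. Omit one pair of parts, choosing $ij$ with probability $1-Y'_{ij}$. Between each of the other two pairs, install one unit on an edge chosen with probability proportional to $y$. This solution is always feasible, and its expectation is at most $y$. Hence $y$ lies in the hull. ■

## 7. Conclusion

For the single facility restoration model, we have shown that one can optimize in polynomial time over the Magnanti–Wang convex hulls of all cuts simultaneously. The same holds with existing spare capacity when the facility size divides the existing capacities or is a fixed prime power. Upper bounds, unrestricted facility sizes combined with existing capacity, and three-node aggregations each make separation NP-hard.

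Several questions remain. The reduction in Section 5 works for every fixed facility size, so extending Theorem 5.1(b) to other sizes requires only an algorithm for the rounded cut problem. We have not tested Algorithm SEP computationally, and we do not know whether the bound $O(mn^5)$ can be reduced. We also do not know whether the two-node closure has a compact extended formulation, or the exact worst-case ratio between the integer optimum and the bound that the closure provides.

## References

[1] A. Atamtürk and D. Rajan. On splittable and unsplittable flow capacitated network design arc-set polyhedra. *Mathematical Programming*, 92:315–333, 2002.

[2] A. Balakrishnan, T. Magnanti, J. Sokol, and Y. Wang. Spare-capacity assignment for line restoration using a single-facility type. *Operations Research*, 50(4):617–635, 2002.

[3] D. Bienstock and G. Muratore. Strong inequalities for capacitated survivable network design problems. *Mathematical Programming*, 89:127–147, 2000.

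[4] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 106–115, 2000.

[5] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. arXiv:1009.5734, 2010.

[6] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23:864–894, 1994.

[7] W. S. Fung and N. Harvey. Graph sparsification by edge-connectivity and random spanning trees. arXiv:1005.0265, 2010. See also W. S. Fung, R. Hariharan, N. Harvey, and D. Panigrahi. A general framework for graph sparsification. *Proc. STOC*, 71–80, 2011.

[8] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

[9] R. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of SIAM*, 9:551–570, 1961.

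[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] M. Grötschel, C. Monma, and M. Stoer. Computational results with a cutting plane algorithm for designing communication networks with low-connectivity constraints. *Operations Research*, 40:309–330, 1992.

[12] W. Mader. A reduction method for edge-connectivity in graphs. *Annals of Discrete Mathematics*, 3:145–164, 1978.

[13] T. Magnanti and Y. Wang. Polyhedral properties of the network restoration problem – with the convex hull of a special case. Working Paper OR 323-97, Operations Research Center, MIT, 1997.

[14] M. Nägele, B. Sudakov, and R. Zenklusen. Submodular minimization under congruency constraints. *Combinatorica*, 39:1351–1386, 2019.

[15] C. Raack, A. Koster, S. Orlowski, and R. Wessäly. On cut-based inequalities for capacitated network design polyhedra. *Networks*, 57:141–156, 2011.

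[16] V. Vazirani and M. Yannakakis. Suboptimal cuts: their enumeration, weight and number. *Proc. ICALP*, 366–377, 1992.
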